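# The Effective Number of Logically Related Hypotheses in Online Closed Testing with Independent $p$-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online procedures with familywise error rate (FWER) control lower their significance levels as true hypotheses accumulate, even if most of them are logical consequences of others. We determine how much of this correction is necessary for independent $p$-values. The *rank* $r$ of $n$ hypotheses is the size of the largest subfamily in which no hypothesis is implied by the other members available when it is decided. For arbitrary logical relations, and for online, batch and offline testing, we construct a randomized procedure with strong FWER control. If the means of the non-null $p$-values lie below $1/2$ by a fixed margin, then with high probability it tests every false hypothesis at level $\alpha/r$, up to a polylogarithmic factor in $n$. For independent normal statistics with a common effect size, we deduce that the smallest effect permitting a fixed power in every subfamily is $\sqrt{2\log r}+O(\sqrt{\log\log n})$. The order of the remainder cannot be improved. We also give an explicit procedure for infinite streams. Under the same margin condition, it corrects at step $i$ for $O(h\log i)$ hypotheses, where $h$ is the length of the longest chain of intersection hypotheses.

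**Keywords:** online multiple testing, closure principle, familywise error rate, logically related hypotheses

## 1 Introduction

The closure principle [16] treats hypotheses as sets of distributions and can therefore use logical relations between them. Fischer, Bofill Roig and Brannath [5] extended it to online testing [8], where each decision is made before later hypotheses and data arrive. They showed that it produces every online procedure with FWER control. They also observed that the levels of their procedures tend to zero, and attributed this to the error risk that each further test adds.

A new hypothesis need not be logically new, however. A stream of experiments may contain replications, comparisons linked by transitivity, or many contrasts of a few parameters. This raises the question studied here: for how many hypotheses must an online closed procedure correct?

Existing general methods count true hypotheses. This holds for closed Alpha-Spending [5] and, when null $p$-values are uniform, for the ADDIS procedures [20, 6]. Offline, Shaffer [19] divides $\alpha$ by the largest number of hypotheses that can still be true together. That number can be of order $n$ even when a single hypothesis implies all other true ones. Better weights are known for special structures such as trees [17, 10]. One can also test each intersection through a generating subset, as suggested in [12], but type II errors in that subset can then block every hypothesis it implies.

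Our main contribution is an answer for arbitrary logical relations under independence. A subfamily in which no hypothesis is implied by the other available members forces a Bonferroni-type correction. We prove that this is the only obstruction, up to logarithmic factors, when the non-null $p$-values satisfy a margin condition. The margin is used for power only. FWER control needs no assumption on the marginal distributions of the non-null $p$-values. To our knowledge, the result is new in the offline case as well.

The combinatorial quantities involved are known in other fields. Offline rank and chain length govern the sparsification of codes in the work of Brakensiek and Guruswami [3]. From them we take the idea of combining Gilmer's entropy method [9] with a minimax argument. Offline and online rank are one-sided relatives of the star number [11] and the eluder dimension [18, 14]. If the truth of past hypotheses were observed exactly, our screening problem would be solved by the closure algorithm of learning theory [13]. Mistake bounds for noisy labels are also known [1, 2], but they allow errors of both kinds. Our difficulty is to retain *every* false hypothesis using noisy evidence alone.

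Section 2 introduces the setting. Section 3 states the characterization for normal statistics and proves its lower bound. Section 4 constructs the procedures for general $p$-values, and Section 5 contains a discussion. Auxiliary proofs are in the Appendix.

## 2 Online multiple testing under logical relations

As in [5], the hypotheses $H_1,H_2,\ldots$ are subsets of a model $\mathcal P$, and $I_0$ is the index set of true hypotheses. We assume $H_i\ne\mathcal P$. Throughout, the $p$-values $p_1,p_2,\ldots$ are **independent** under every $\mathbb P\in\mathcal P$, and $\mathbb P(p_i\le a)\le a$ for $i\in I_0$. The FWER is the probability of rejecting some true hypothesis. Control always means strong control at level $\alpha\in(0,1)$.

Write $[i]=\{1,\ldots,i\}$. A *schedule* is a non-decreasing map $\tau$ with $\tau(i)\ge i$. The decision $d_i\in\{0,1\}$ may depend on $p_1,\ldots,p_{\tau(i)}$ and on external randomization. Strictly online testing is the case $\tau(i)=i$, and offline testing of $n$ hypotheses is the case $\tau\equiv n$. Our procedures use no hypothesis beyond $H_{\tau(i)}$ to decide on $H_i$.

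Let $H_A=\bigcap_{j\in A}H_j$, with $H_\emptyset=\mathcal P$. We say that $A$ *implies* $i$ if $H_A\subseteq H_i$. The *closure* of $A\subseteq[i]$ consists of all $j\le i$ implied by $A$. Let $\mathcal L_i$ be the family of subsets of $[i]$ that equal their closure. It is closed under intersections and contains $I_0\cap[i]$.

**Definition 2.1 (Rank and height).** A set $S$ is *irredundant* if no $i\in S$ is implied by $(S\setminus\{i\})\cap[\tau(i)]$. The *rank* $r_n$ is the largest size of an irredundant subset of $[n]$.

The *height* $h(I)$ is the largest length of a sequence in $I$, taken in any order, in which no term is implied by its predecessors. We put $h_n=h([n])$.

Thus $1\le r_n\le h_n\le n$. The rank depends on the order and the schedule, whereas the height does not. A minimal set with a given closure is irredundant for every schedule, so

$$|\mathcal L_i|\le (i+1)^{r_i}.\tag{1}$$

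Fix $\delta\in(0,1/4)$. We call a false hypothesis $H_j$ *detectable* if $\mathbb E p_j\le 1/2-2\delta$, and *weak* otherwise. Let $m_i$ be the number of weak hypotheses among the first $i$. Put

$$g_j=\exp\{4\delta(p_j-\tfrac12+\delta)\},\qquad \kappa=2\delta^2 .$$

Since null $p$-values have mean at least $1/2$, Hoeffding's lemma and $p_j\le1$ give

$$\mathbb E g_j^{-1}\le e^{-\kappa}\ \ (H_j\text{ true}),\qquad \mathbb E g_j\le e^{-\kappa}\ \ (H_j\text{ detectable}),\qquad g_j\le e^{1-\kappa}\ \ (\text{always}).\tag{2}$$

## 3 The effective number of hypotheses

Consider hypotheses $H_1,\ldots,H_n$ with arbitrary logical relations. Suppose that the statistics $X_j$ are independent, with law $N(0,1)$ if $H_j$ is true and $N(\mu,1)$ if it is false. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

We call $\mu\ge0$ *sufficient* if every subfamily $S\subseteq[n]$ has a procedure with the following properties:

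- The decision on $i\in S$ uses only $(X_j)_{j\in S\cap[\tau(i)]}$ and randomization.
- The FWER is at most $\alpha$.
- In every possible configuration, each false hypothesis is rejected with probability at least $1-\beta$.

Let $\mu^*$ be the infimum of the sufficient values. Its square is proportional to the required sample size per hypothesis. The Bonferroni correction needs $\mu=\sqrt{2\log n}+O(1)$.

**Theorem 3.1 (Effective number of hypotheses).** *There is a constant $C=C(\alpha,\beta)$ such that, for all $n\ge3$, all logical relations and all schedules,*

$$\sqrt{2\log r_n}-C\ \le\ \mu^*\ \le\ \sqrt{2\log\min\{r_n\log^{12}n,\ h_n\log n\}}+C .$$

*In particular, $\mu^*=\sqrt{2\log r_n}+O(\sqrt{\log\log n})$, uniformly over all families and schedules.*

*Remark.* The lower bound needs the worst case over subfamilies. Offline, repeating every hypothesis many times leaves the rank unchanged, while pooling the replicates makes an arbitrarily small effect detectable in the full family. The upper bound applies to the full family in particular.

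The upper bound is proved in Section 4.4. The lower bound uses the following standard lemma, whose proof is in the Appendix.

**Lemma 3.2.** *Let $P_0=N(0,I_k)$ and $P_i=N(\mu e_i,I_k)$. For $\Delta\in(0,1/2)$ there is a constant $C_\Delta$ such that $0\le\mu\le\sqrt{2\log k}-C_\Delta$ implies*

$$\frac1k\sum_{i=1}^kP_i(E)\le P_0(E)+2\Delta$$

*for every event $E$. The event may also depend on further independent variables with a fixed law.*

*Proof of the lower bound in Theorem 3.1.* We may assume $r_n\ge2$. Take an irredundant set of size $r_n$, delete its largest element, and call the result $S$. Since $S$ does not imply the deleted element, $H_S\neq\emptyset$. Any procedure for $S$ with FWER control therefore satisfies $P_0(E)\le\alpha$, where $E$ is the event of some rejection.

For each $i\in S$, there is a configuration in which $H_i$ is false and all other members of $S\cap[\tau(i)]$ are true. The data available for $d_i$ then have the same law as under $P_i$. Hence $P_i(E)\ge P_i(d_i=1)\ge1-\beta$ if $\mu$ is sufficient. Lemma 3.2 with $\Delta=(1-\alpha-\beta)/3$ gives $\mu>\sqrt{2\log(r_n-1)}-C_\Delta$. ∎

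### 3.1 Examples and sharpness

In each example, every hypothesis has its own independent statistic as above.

*Linear hypotheses.* For $H_i:c_i^T\theta=a_i$ with $\theta\in\mathbb R^d$, we have $h_n\le d+1$. The required sample size is therefore $O(\log d+\log\log n)$ in any order of arrival.

*Pairwise comparisons.* For the $K(K-1)/2$ equalities between $K$ parameters, $r_n=h_n=K-1$ for every order and schedule. Thus $(\mu^*)^2\sim2\log K$, half the Bonferroni value. Testing online costs nothing to first order.

*Nested hypotheses.* Let $H_i:\theta\le a_i$ with distinct $a_i$. Offline, $r_n=1$ and $(\mu^*)^2=O(\log\log n)$. Strictly online, $r_n$ is the length of the longest decreasing subsequence of $(a_i)$. In decreasing order this gives $(\mu^*)^2\sim2\log n$. In a uniformly random order, $r_n$ is of order $\sqrt n$ with high probability [15], and $(\mu^*)^2\sim\log n$.

The next result shows that the remainder in Theorem 3.1 is needed. Its proof is in the Appendix.

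**Proposition 3.3.** *Let $q\to\infty$ through the primes and let $2\le d\le q^{1/4}$. There are families of $n$ hypotheses, with $q\le n\le q^2$ and $h_n\le d+1$, such that $(\mu^*)^2=(2+o(1))\log(d\log n)$ for every schedule.*

## 4 Online closed testing with screening

We return to general independent $p$-values. Our procedures have two parts. A screening rule selects a set $T$ that should contain all false hypotheses and few true ones. A variant of closed Alpha-Spending then spends significance level on $T$ only, and controls the FWER whether or not the screening succeeds. Until Section 4.4, $C$ denotes an absolute constant.

### 4.1 Screened Alpha-Spending

Let $s_i=\mathbb 1\{i\in T\}$ be determined by the information available for $d_i$. Assume that, for some $c\ge1$,

$$\mathbb P(p_i\le a\mid s_1,\ldots,s_i)\le ca\qquad(i\in I_0,\ a\ge0).\tag{3}$$

Let $(\gamma_k)$ be non-negative and non-increasing, with $\sum_k\gamma_k\le1$.

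**Definition 4.1 (Screened Alpha-Spending).** A set $I\in\mathcal L_i$ is *plausible* at step $i$ if it contains $i$, contains no previously rejected index, and satisfies

$$\prod_{j\in I\setminus K,\ j<i}g_j^{-1}\le \frac{2i(i+1)|\mathcal L_i|}{\alpha}\qquad\text{for all }K\in\mathcal L_i.\tag{4}$$

For $i\in T$, let $t(i)$ be the maximum of $|I\cap T|$ over the plausible sets, with $t(i)=1$ if there is none. Reject $H_i$ if $i\in T$ and

$$p_i\le\alpha_i:=\frac{\alpha}{2c}\gamma_{t(i)}.$$

Only closed sets are examined, in the spirit of the partitioning principle [4]. Condition (4) tests them by products of e-values, as in [7].

**Proposition 4.2.** *Under (3), Screened Alpha-Spending controls the FWER. Moreover, for $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ all $i\in T$ satisfy*

$$t(i)\le1+|I_0\cap T\cap[i]|+\kappa^{-1}\Big(m_i+6r_i\log(i+1)+\log\frac2{\alpha\varepsilon}\Big).\tag{5}$$

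*Proof.* By (2), Markov's inequality and a union bound over $i$ and $K$, the sets $I_0\cap[i]$ all satisfy (4) with probability at least $1-\alpha/2$. On this event, let $i$ be the first falsely rejected index. Then $I_0\cap[i]$ is plausible, so $p_i\le\alpha\gamma_{k(i)}/(2c)$ with $k(i)=|I_0\cap T\cap[i]|$. By (3), the probability of this inequality for some $i\in I_0\cap T$ is at most

$$\frac\alpha2\,\mathbb E\sum_{i\in I_0\cap T}\gamma_{k(i)}\le\frac\alpha2 .$$

This proves FWER control.

For $I\in\mathcal L_i$, put $A=(I\setminus I_0)\cap[i-1]$. By (2), $\mathbb E\prod_{j\in A}e^\kappa g_j\le e^{m_i}$. Thus, with probability at least $1-\varepsilon$,

$$e^{\kappa|A|}\prod_{j\in A}g_j\le e^{m_i}\,i(i+1)|\mathcal L_i|/\varepsilon\qquad\text{for all }i\text{ and }I\in\mathcal L_i.$$

If $I$ is plausible, multiply this by (4) with $K=I_0\cap[i]$. The products cancel, and (1) bounds $|A|$ by the last term of (5). Finally, $|I\cap T|\le1+|I_0\cap T\cap[i]|+|A|$. ∎

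By [5, Theorem 3.5], Screened Alpha-Spending is therefore an online closed procedure.

Both screening rules below use the following form of the weighted majority bound for noisy labels [2].

**Lemma 4.3.** *Let $(\mathcal G_j)$ be a filtration, $\kappa\in(0,1]$, and let $N,F$ be fixed disjoint subsets of $[k]$. Let $x_j\in[0,1]$ be $\mathcal G_{j-1}$-measurable and $g_j>0$ be $\mathcal G_j$-measurable. Assume that*

- *$\mathbb E[g_j^{-1}\mid\mathcal G_{j-1}]\le e^{-\kappa}$ for $j\in N$,*
- *$\mathbb E[g_j\mid\mathcal G_{j-1}]\le e^{-\kappa}$ for $j\in F$,*
- *$g_j\le e$ for the $m$ remaining indices.*

*Let $Y=|\{j\in N:x_j\le\frac12\}|+|\{j\in F:x_j>\frac12\}|$. If*

$$R:=\prod_{j\le k}(1-x_j+x_jg_j)\Big/\prod_{j\in N}g_j\ \ge\ \pi$$

*for a constant $\pi>0$, then $\mathbb Ee^{\kappa Y/3}\le e^m/\pi$.*

*Proof.* The conditional mean of the $j$th factor of $R$ is at most $x_j+(1-x_j)e^{-\kappa}$ on $N$, at most $1-x_j+x_je^{-\kappa}$ on $F$, and at most $e$ otherwise. The first two bounds never exceed $1$. If $j$ is counted in $Y$, they are at most $(1+e^{-\kappa})/2\le e^{-\kappa/3}$. Whether $j$ is counted is $\mathcal G_{j-1}$-measurable. Successive conditioning gives $\mathbb E[Re^{\kappa Y/3}]\le e^m$. ∎

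Given a probability $\nu$ on subsets $J\subseteq[k]$, assign $J$ the weight $\nu(J)\prod_{l\in J,\,l<j}g_l$ at step $j$. Let $x_j$ be the share of the total weight held by sets containing $j$, and predict "true" if $x_j>1/2$. We call this *weighted majority with prior $\nu$*. The numerator of $R$ then telescopes to $\sum_J\nu(J)\prod_{l\in J}g_l$, so the lemma applies with $\pi=\nu(N)$.

### 4.2 Chain screening

Weighted majority makes few errors, but it may discard false hypotheses. We prevent this with a prior that decreases steeply along chains of closed sets. A set containing false hypotheses is then outweighed by its own intersection with $I_0$.

**Definition 4.4 (Chain screening).** Fix $\varepsilon\in(0,1/3)$ and put $\rho_i=2i^2(i+1)/\varepsilon$. Give $I\in\mathcal L_i$ the weight

$$w_i(I)=\rho_i^{-h(I)}\prod_{j\in I,\ j<i}g_j .$$

Let $x_i$ be the share of the total weight held by sets containing $i$. Select $i$ if $x_i\le1/2$.

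The rule is strictly online, is not randomized, and needs no bound on the length or height of the stream. Since $s_i$ depends only on earlier $p$-values, (3) holds with $c=1$.

**Theorem 4.5.** *For any infinite stream with independent $p$-values, Screened Alpha-Spending with chain screening controls the FWER. With probability at least $1-3\varepsilon$, every $H_i$ that is not implied by the earlier true and weak hypotheses is selected and tested at a level*

$$\alpha_i\ge\frac\alpha2\gamma_{k_i},\qquad k_i=\Big\lceil C\delta^{-2}\Big(h_i\log\frac{2i}\varepsilon+\log\frac1\alpha+m_i\Big)\Big\rceil .$$

*If all false hypotheses are detectable, this covers all of them, with $m_i=0$.*

For bounded height, no weak hypotheses and $\gamma_k\propto1/(k\log^2(k+1))$, these levels decay no faster than $1/(\log i\,(\log\log i)^2)$.

*Proof.* FWER control follows from Proposition 4.2.

*The required hypotheses are selected.* Let $K^*\in\mathcal L_i$ be the closure of the true and weak indices below $i$, and suppose $i\notin K^*$. Every $j<i$ outside $K^*$ is detectable.

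Take $I\in\mathcal L_i$ with $i\in I$, and put $K=I\cap K^*\in\mathcal L_i$. Choose $j_1,\ldots,j_k\in I$ successively, each not implied by $K$ and the previous choices, until together with $K$ they have closure $I$. Then $k\ge1$, and $(K,j_1,\ldots,j_k)$ determines $I$. Appending these indices to a sequence attaining $h(K)$ shows that $h(I)\ge h(K)+k$. Therefore

$$w_i(I)\le w_i(K)\,\rho_i^{-k}\prod_{j\in I\setminus K^*,\ j<i}g_j .$$

The last product has mean at most $1$ and is independent of $(p_j)_{j\in K^*}$. The latter variables determine $w_i(K)$ for all closed $K\subseteq K^*$. There are at most $i^k$ choices of $(j_1,\ldots,j_k)$, so

$$\mathbb E\left[\frac{\sum_{I\ni i}w_i(I)}{\sum_{K\subseteq K^*}w_i(K)}\right]\le\sum_{k\ge1}\Big(\frac i{\rho_i}\Big)^k\le\frac\varepsilon{i(i+1)},$$

where both sums on the left run over $\mathcal L_i$. If $i$ is not selected, the ratio exceeds $1$. By Markov's inequality, all such $i$ are selected with probability at least $1-\varepsilon$.

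*Few true hypotheses are selected.* Put $Z_i=\sum_{I\in\mathcal L_i}w_i(I)$, $Z_0^+=1$ and

$$Z_i^+=Z_i(1-x_i+x_ig_i)=\sum_{I\in\mathcal L_i}\rho_i^{-h(I)}\prod_{j\in I}g_j .$$

Every member of $\mathcal L_i$ has the form $K$ or $K\cup\{i\}$ with $K\in\mathcal L_{i-1}$. If both belong to $\mathcal L_i$, then $K$ does not imply $i$, and $h(K\cup\{i\})\ge h(K)+1$. Since $h$ and $\rho_i$ are non-decreasing, $Z_i\le(1+1/\rho_i)Z_{i-1}^+$. Using $\prod_j(1+1/\rho_j)\le2$, we obtain

$$2\prod_{j\le i}(1-x_j+x_jg_j)\ \ge\ Z_i^+\ \ge\ \rho_i^{-h_i}\prod_{j\in I_0\cap[i]}g_j .$$

Apply Lemma 4.3 with $\pi=\rho_i^{-h_i}/2$, and then Markov's inequality with probability $\varepsilon/(i(i+1))$. With probability at least $1-\varepsilon$,

$$|I_0\cap T\cap[i]|\le3\kappa^{-1}(m_i+2h_i\log\rho_i)\qquad\text{for all }i.$$

Substituting this into (5) and using $r_i\le h_i$ completes the proof. ∎

### 4.3 Rank screening

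The height ignores the order and the schedule, and the nested example shows that it can be much larger than the rank. The next theorem replaces height by rank at the cost of further logarithms.

**Theorem 4.6.** *Let $n\ge3$ and $\varepsilon\in(0,1/2)$. For any $n$ hypotheses with independent $p$-values and any schedule, there is a randomized procedure with FWER control and the following property. If all false hypotheses are detectable, then with probability at least $1-2\varepsilon$ all of them are tested at levels*

$$\alpha_i\ge\frac\alpha4\gamma_k,\qquad k=\Big\lceil C\Big(\delta^{-4}r_n\log^{10}\frac n\varepsilon+\delta^{-2}\log\frac1\alpha\Big)\Big\rceil .$$

*The procedure uses $n$, but does not need to know $r_n$.*

The screening rule consults each $p$-value repeatedly. To preserve validity, it does so through randomized response [21]. Put

$$M=\lceil12\log_2(n/\varepsilon)\rceil,\qquad L=M^3+1,\qquad\eta=\frac\delta{8L},\qquad\sigma=\frac{\eta\delta}2,\qquad\kappa'=\frac{\sigma^2}2 .$$

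Note that $1/\kappa'\le C\delta^{-4}M^6$.

A *query* to $j$ uses fresh randomness to return $z\in\{-1,1\}$ with mean $\eta(p_j-\frac12+\delta)$ given the data. The rule accesses the data only through queries, and queries each index at most $L$ times. Its *transcript* consists of the queries, answers and auxiliary random choices made so far.

The likelihood of a transcript is a product of functions of the individual $p_j$. Each of these varies by a factor of at most

$$\Big(\frac{1+\eta}{1-\eta}\Big)^L\le e^{3\eta L}\le1+\frac\delta2 .$$

Given the transcript, the law of $p_j$ therefore has density at most $1+\delta/2$ with respect to its original law. In particular, its mean changes by at most $\delta/2$. This has two consequences.

- **(Q1)** Every selection determined by the transcript satisfies (3) with $c=2$.
- **(Q2)** Given the transcript, the next answer has mean at least $\sigma$ for a true hypothesis and at most $-\sigma$ for a detectable one. By Hoeffding's lemma, Lemma 4.3 applies to $g=e^{\sigma z}$ with $\kappa'$ in place of $\kappa$.

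We need one more lemma, which certifies most true hypotheses of a highly redundant set. Let $B\subseteq[n]$, and let $\mathcal U$ be a union-closed family of subsets of $B$, representing the possible sets of false hypotheses. Query all of $B$ in each of $M$ rounds, in a fixed order.

Call a joint law of $U\in\mathcal U$ and the answers *regular* if, given $U$ and the earlier answers, each answer has mean at least $\sigma$ when its index is outside $U$, and at most $-\sigma$ otherwise.

**Lemma 4.7 (Certification).** *If $\log|\mathcal U|\le D$ and $D\ge1$, there is a randomized map from the answers to a set $G\subseteq B$ such that, under every regular law,*

$$\mathbb E|B\setminus(U\cup G)|+\frac{2^M}n\,\mathbb E|U\cap G|\le\frac{76M^2D}{\kappa'} .$$

The proof is in the Appendix.

*Proof of Theorem 4.6.* We construct $T$ and apply Definition 4.1 with $c=2$. FWER control follows from (Q1) and Proposition 4.2. In the probability bounds below, all false hypotheses are detectable. Write $r=r_n$.

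*Step 1: Reduction to batches.* Put $t_0=0$ and $t_{a+1}=\min\{\tau(t_a+1),n\}$, keeping $t_a=n$ once $n$ is reached. An index $j$ in the block $(t_a,t_{a+1}]$ satisfies $t_{a+1}\le\min\{\tau(j),n\}\le t_{a+2}$.

We screen the even blocks and the odd blocks separately. Let $V$ be either of these two index sets, and call its blocks *batches*. For $j\in V$, the set $V\cap[\tau(j)]$ consists exactly of the batch of $j$ and the earlier batches.

*Step 2: A first pass.* For $S\subseteq V$, let

$$J_S=\{j\in V:S\cap[\tau(j)]\text{ implies }j\}.$$

Let $\nu$ be the law of $J_S$ when $S$ has probability proportional to $n^{-|S|}$. Query each index once and run weighted majority with prior $\nu$. Since $S$ has a product law, the prediction for $j$ uses no hypothesis beyond $H_{\tau(j)}$.

Take a minimal $S\subseteq I_0\cap V$ with $J_S=I_0\cap V$. This set is irredundant. Indeed, if $j\in S$ were implied by the other members available at $\tau(j)$, its deletion would change no implication in its own or a later batch, and earlier batches do not use $j$. Hence $|S|\le r$ and $\nu(I_0\cap V)\ge n^{-r}/e$.

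By Lemma 4.3, with probability at least $1-\varepsilon/4$ the number of wrong predictions is at most

$$y=\frac3{\kappa'}\Big(r\log n+1+\log\frac4\varepsilon\Big).$$

Select all indices predicted false, and let $A_0$ consist of the others. On this event, at most $y$ true hypotheses have been selected, and $A_0$ contains at most $y$ false ones.

*Step 3: Certification attempts.* Given a set $\Gamma$ of certified indices, let $b(B\mid\Gamma)$ be the largest size of a set $S\subseteq B$ in which no $j$ is implied by $\Gamma\cup(S\setminus\{j\})$. Call $B$ *crowded* if

$$|B|>\Lambda\,b(B\mid\Gamma),\qquad\Lambda=304M^2\log(n+1)/\kappa' .$$

An *attempt* on a crowded set $B$ is defined as follows. If $b=b(B\mid\Gamma)=0$, then $\Gamma$ implies all of $B$, and we certify $B$. Otherwise, let $\mathcal U$ consist of the sets

$$\{j\in B:\Gamma\cup S\text{ does not imply }j\},\qquad S\subseteq B.$$

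This family is union-closed, because closed sets are stable under intersection. Taking $S$ minimal gives $|\mathcal U|\le(n+1)^b$. We apply Lemma 4.7 with $D=b\log(n+1)$, repeat this $M$ times with new queries, and certify the union of the outputs.

An attempt *fails* if it certifies a false hypothesis or leaves more than $|B|/2$ true members of $B$ uncertified. Suppose $\Gamma\subseteq I_0$. If $b=0$, the attempt cannot fail. If $b\ge1$, then $B\setminus I_0\in\mathcal U$, and by (Q2) each repetition has a regular law given the transcript.

The bound in Lemma 4.7 is at most $|B|/4\le n$. A repetition therefore leaves more than $|B|/2$ true hypotheses with probability at most $1/2$. It certifies a false one with probability at most $n^22^{-M}$. Thus the conditional probability of failure is at most

$$(1+Mn^2)2^{-M}.\tag{6}$$

*Step 4: Halving a stream.* A *stage* receives a set $A\subseteq V$ batch by batch. It keeps a waiting set $W$ and a certified set $\Gamma$, both initially empty. For each batch it does the following.

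1. Add the new elements of $A$ to $W$.
2. While $W$ has a crowded subset $B$, make an attempt on $B$, add the certified indices to $\Gamma$, and remove all of $B$ from $W$.
3. Pass on those new elements that are not in $\Gamma$.

Let $A'$ be the set passed on. Suppose that no attempt fails and that $A$ contains at most $y$ false hypotheses. Then $A'$ contains all of them, and we claim that

$$|A'|\le|A|/2+y+\Lambda Mr.\tag{7}$$

The attempted sets are disjoint, so at most $|A|/2+y$ indices take part in an attempt without being certified. Every other $j\in A'$ is in $W$ at the end of its own batch, and is either certified later or stays in $W$. We count these indices.

Number the batches $1,2,\ldots$, and let $W_t,\Gamma_t$ be the sets at the end of batch $t$. For each such $j$, the set $\{t:j\in W_t\}$ is an interval starting at the batch of $j$. Let $u(j)$ be its point divisible by the highest power of $2$. The exponent of that power takes at most $1+\log_2n\le M$ values. Fix one value $v$ and consider only the corresponding indices.

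If $u(j)<u(j')$, a multiple of $2^{v+1}$ lies between these points and belongs to neither interval. The interval of $j$ therefore ends before that of $j'$ begins. Consequently,

$$j\in\Gamma_{u(j')},\quad\text{and }j'\text{ lies in a later batch than }j.\tag{8}$$

The set $B_u=\{j:u(j)=u\}$ is contained in $W_u$, so it is not crowded. It thus has a subset $S_u$ of size at least $|B_u|/\Lambda$ in which no $j$ is implied by $\Gamma_u\cup(S_u\setminus\{j\})$. Put $S=\bigcup_uS_u$. For $j\in S_u$, (8) gives

$$(S\setminus\{j\})\cap[\tau(j)]\subseteq\Gamma_u\cup(S_u\setminus\{j\}).$$

Hence $S$ is irredundant, and $\sum_u|B_u|\le\Lambda r$. Summing over $v$ proves (7).

*Step 5: Iteration.* Feed $A_0$ through $M$ successive stages, each with its own $W$ and $\Gamma$, and select the output $A_M$ of the last stage. Each batch passes through all stages before the next batch is read, so the schedule is respected. An index takes part in at most one attempt per stage. It is therefore queried at most $1+M^3=L$ times, whatever the data.

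Across both choices of $V$ there are at most $nM$ attempts. Before the first failure, all certified sets are contained in $I_0$. By (6), the probability of any failure is at most

$$2M^2n^32^{-M}\le2n^32^{-M/2}\le\varepsilon/2 .$$

Together with Step 2, this shows that with probability at least $1-\varepsilon$ all false hypotheses are selected and (7) holds at every stage. Iterating (7) gives $|A_M|\le1+2y+2\Lambda Mr$. Therefore

$$|I_0\cap T|\le2(1+3y+2\Lambda Mr)\le C\delta^{-4}rM^{10}.$$

The result follows from (5). ∎

*Remark.* Under local dependence in the sense of [5] with lags at most $l$, the $p$-values in each residue class modulo $l+1$ are independent. Passing to a subsequence increases neither rank nor height. Theorems 4.5 and 4.6 can thus be applied to each class with $\alpha/(l+1)$ and $\varepsilon/(l+1)$ in place of $\alpha$ and $\varepsilon$.

### 4.4 Proof of the upper bound in Theorem 3.1

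Let $p_j=\Phi(-X_j)$. For $\mu\ge1$, a false hypothesis has $\mathbb Ep_j=\Phi(-\mu/\sqrt2)<1/4$, so it is detectable with $\delta=1/8$. Take $\varepsilon=\beta/6$. Both constructions apply to any subfamily, with $n$, $r_n$ and $h_n$ as upper bounds.

Use Theorem 4.6 with $\gamma_k\propto1/(k\log^2(k+1))$, or Theorem 4.5 with $\gamma_k=\mathbb 1\{k\le k_n\}/k_n$. For the better of the two, with probability at least $1-\beta/2$ all false hypotheses are tested at a level of at least

$$a=\frac1{C(\alpha,\beta)\min\{r_n\log^{12}n,\ h_n\log n\}} .$$

If $\mu\ge\sqrt{2\log(1/a)}+\Phi^{-1}(1-\beta/2)+1$, each non-null $p$-value is at most $a$ with probability at least $1-\beta/2$. Every such $\mu$ is therefore sufficient. ∎

## 5 Discussion

The online closure principle [5] describes which procedures are possible when decisions cannot wait. Theorem 3.1 determines what the best of them can achieve in the independent normal model, in the worst case over subfamilies. Whenever $\log r_n/\log\log n\to\infty$, the required sample size equals, to first order, that of a Bonferroni correction for $r_n$ hypotheses. The cost of an order or a schedule can then be read from the logical relations alone.

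The results have several limits. They require known logical relations and independent $p$-values, or bounded lags. The power guarantees need a margin, and a false hypothesis implied by weak and true ones may be screened out. One can protect against this by reserving part of $\alpha$ for ordinary closed Alpha-Spending.

We have not optimized the constants or examined finite-sample power. Chain screening involves polynomially many closed sets when the height is bounded, but rank screening is an existence result without an efficient implementation. We do not know whether its exponent $10$ can be lowered to $1$, as Theorem 4.5 achieves for the height.

## Appendix

### Omitted proofs

*Proof of Lemma 3.2.* Put $c=\Phi^{-1}(1-\Delta)$ and $\ell_i=e^{\mu X_i-\mu^2/2}\mathbb 1\{X_i\le\mu+c\}$. Then $P_i(E)\le\Delta+\mathbb E_0[\mathbb 1_E\ell_i]$. Under $P_0$, the $\ell_i$ are independent, have mean at most $1$, and are bounded by $e^{(\mu+c)^2/2}$. Their average thus has variance at most $e^{(\mu+c)^2/2}/k$, and

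$$\frac1k\sum_iP_i(E)\le\Delta+P_0(E)+\big(e^{(\mu+c)^2/2}/k\big)^{1/2}.$$

With $C_\Delta=c+2\sqrt{\log(1/\Delta)}$, the last term is at most $\Delta$. ∎

*Proof of Proposition 3.3.* Let $k=\lfloor d\log q/(8\log(d\log q))\rfloor$, and fix a set $\mathcal X\subseteq\mathbb F_q$ of size $k$. The parameter $\theta$ is either a polynomial over $\mathbb F_q$ of degree less than $d$, or an additional point $\infty$. For $(x,y)\in\mathcal X\times\mathbb F_q$, let $H_{(x,y)}$ state that $\theta$ is a polynomial with $\theta(x)=y$.

Then $n=kq$. Every intersection of these hypotheses is empty or an affine space of dimension less than $d$, so $h_n\le d+1$. Theorem 3.1 gives the upper bound.

For the lower bound, let $\Delta=(1-\alpha-\beta)/3$. Suppose that some $\mu\le\sqrt{2\log k}-C_\Delta$ is sufficient, and take a corresponding procedure for the full family. Draw a polynomial $\theta$ uniformly, and draw $i$ uniformly from its $k$ true hypotheses. Generate data under $\theta$, except that $X_i$ has mean $\mu$. Lemma 3.2, applied conditionally on $\theta$ to the event of rejecting one of these $k$ hypotheses, gives

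$$\mathbb P(d_i=1)\le\alpha+2\Delta.\tag{9}$$

Given $i=(x,y)$, the polynomial is uniform subject to $\theta(x)=y$. Let $Q_i$ be the resulting law of the data, and let $P_\infty$ be the law when all hypotheses are false. A direct calculation gives $1+\chi^2(Q_i,P_\infty)=\mathbb Ee^{\mu^2N}$. Here $N$ counts the points of $\mathcal X\setminus\{x\}$ at which two independent such polynomials agree.

They agree on a given set $A\subseteq\mathcal X\setminus\{x\}$ with probability $q^{-\min(|A|,d-1)}$. Since $e^{\mu^2}\le k^2$,

$$\mathbb Ee^{\mu^2N}=\sum_A(e^{\mu^2}-1)^{|A|}q^{-\min(|A|,d-1)}\le e^{k^3/q}+k^{2k}q^{-(d-1)} .$$

We have $k^3/q\to0$ and $k^{2k}\le q^{d/4}$, so the right side tends to $1$. Hence the total variation distance between $Q_i$ and $P_\infty$ tends to zero, uniformly in $i$. The power requirement at $\theta=\infty$ now gives $\mathbb P(d_i=1)\ge1-\beta-o(1)$, which contradicts (9) for large $q$. Finally, $\log k\sim\log(d\log n)$. ∎

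The next lemma is a version of the entropy bound for sparse distributions in [3], which builds on [9]. We include a short proof. Write $\operatorname{Ent}$ for Shannon entropy with natural logarithms.

**Lemma A.1.** *Let $\mathcal U$ be a union-closed family on at most $n$ points, with $n\ge3$, $\log|\mathcal U|\le D$ and $D\ge1$. Let $k\ge1$ be an integer. If a random $U\in\mathcal U$ satisfies $\mathbb P(j\in U)\le1/k$ for all $j$, then $\operatorname{Ent}(U)\le9D\log(nk)/k$.*

*Proof.* Order the points, and let $q_j$ be the conditional probability of $j\in U$ given the earlier coordinates. Take $k$ independent copies of $U$, with corresponding probabilities $q_j^1,\ldots,q_j^k$. Their union lies in $\mathcal U$. Given the earlier coordinates of all copies, it contains $j$ with probability $Q_j=1-\prod_a(1-q_j^a)$.

The binary entropy function satisfies $\psi(x)\ge2x(1-x)$. By the chain rule, and since conditioning reduces entropy,

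$$D\ge\sum_j\mathbb E\psi(Q_j)\ge2\sum_j\mathbb E[Q_j(1-Q_j)].$$

Now $Q_j\ge\sum_aq_j^a\prod_{b\ne a}(1-q_j^b)$. Independence, Jensen's inequality and $\mathbb Eq_j\le1/k$ give

$$\mathbb E[Q_j(1-Q_j)]\ge k\,\mathbb E[q_j(1-q_j)]\,\big(\mathbb E(1-q_j)^2\big)^{k-1}\ge ke^{-2}\,\mathbb E[q_j(1-q_j)].$$

Thus $\sum_j\mathbb E[q_j(1-q_j)]\le e^2D/(2k)$.

For $x\le1/2$ and $u\in(0,1]$, concavity gives $\psi(x)\le x\log(e/x)\le u+x\log(1/u)$. By symmetry, $\psi(x)\le u+2x(1-x)\log(1/u)$ on $[0,1]$. Taking $u=1/(nk)$ yields

$$\operatorname{Ent}(U)=\sum_j\mathbb E\psi(q_j)\le\frac{1+e^2D\log(nk)}k\le\frac{9D\log(nk)}k .\qquad∎$$

*Proof of Lemma 4.7.* The regular laws and the randomized maps form compact convex polytopes, and the expected loss is bilinear. By the minimax theorem, it suffices to construct a map for each fixed regular law.

Under that law, let $q_j^\ell$ be the conditional probability of $j\in U$ given the first $\ell$ rounds. Put

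$$G_0=B,\qquad G_\ell=\{j\in G_{\ell-1}:q_j^\ell\le2^{-\ell}\},\qquad G=G_M .$$

Then $\mathbb E|U\cap G|\le n2^{-M}$, so the second term of the loss is at most $1$. The expected number of indices outside $U$ removed in round $\ell$ is

$$\mathbb E\sum_{j\in G_{\ell-1}}(1-q_j^\ell)\mathbb 1\{q_j^\ell>2^{-\ell}\}\le2^\ell\,\mathbb E\sum_{j\in G_{\ell-1}}q_j^\ell(1-q_j^\ell).\tag{10}$$

Any prediction of $\mathbb 1\{j\in U\}$ from the first $\ell$ rounds has conditional error probability at least $q_j^\ell(1-q_j^\ell)$. We can therefore bound the last expectation by the expected number of errors of any predictor on $G_{\ell-1}$.

Condition on the first $\ell-1$ rounds, and let $\nu$ be the conditional law of $G_{\ell-1}\setminus U$. Run weighted majority with prior $\nu$ on the answers for $G_{\ell-1}$ in round $\ell$. Given $U$, regularity, Lemma 4.3 and Jensen's inequality bound its expected number of errors by

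$$\frac3{\kappa'}\log\frac1{\nu(G_{\ell-1}\setminus U)}.$$

Averaging over $U$ gives $3/\kappa'$ times the entropy of the conditional law of $U\cap G_{\ell-1}$.

This random set lies in a union-closed family of size at most $|\mathcal U|$. By the definition of $G_{\ell-1}$, its conditional marginals are at most $2^{-(\ell-1)}$. Lemma A.1 and $n\le2^M$ show that (10) is at most

$$2^\ell\cdot\frac3{\kappa'}\cdot\frac{9D\log(n2^{\ell-1})}{2^{\ell-1}}\le\frac{75MD}{\kappa'} .$$

Summing over the $M$ rounds and adding $1$ proves the lemma. ∎
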